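# Quantized variable length Markov chains of unbounded order are dense in Ornstein's distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized variable length Markov chains (QVLMC) of finite order are known to be weakly dense among the stationary processes with values in $\mathbb R^d$. We show that if the contexts are only required to be almost surely finite, then the class is dense in Ornstein's distance, which compares entire sample paths. Stationarity is the only assumption, and the finite-dimensional distributions converge uniformly in the time points.

For ergodic processes on a finite alphabet we prove more. An invertible stationary recoding, which changes an arbitrarily small fraction of the symbols, turns the process exactly into a variable length Markov chain with almost surely finite contexts on the same alphabet. This extends a representation theorem of Kalikow, Katznelson and Weiss from entropy zero to all finite entropies. We also show that almost sure finiteness of the context cannot be replaced by any prescribed rate of decay for the tail of its length.

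**Key words and phrases.** Context tree, Finitarily Markovian process, Generator, Ornstein distance, Quantization, Weak Pinsker property.

## 1 Introduction

A QVLMC describes a nonlinear time series in two layers. The quantized series is a Markov chain whose memory, the context, has variable length. Each observation is then drawn independently from a density on its quantization cell. The class was introduced by Bühlmann (1999), building on Rissanen (1983) and Bühlmann & Wyner (1999). Its use as a nonparametric model rests on Theorem 2.1 in the report version of that paper: every stationary $\mathbb R^d$-valued process is a limit, in finite-dimensional distributions, of ergodic QVLMC's of finite order.

Weak convergence controls one fixed set of time points at a time. It does not say that a long simulated path resembles a path of the process. That is measured by Ornstein's distance $\bar d$, or by its version $\bar\rho$ for metric alphabets (Gray, Neuhoff & Shields, 1975).

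Two kinds of results are available for this distance. First, on a finite alphabet the $\bar d$-limits of mixing Markov chains of finite order are exactly the stationary codings of i.i.d. sequences; see Shields (1996, Ch. IV), and Rudolph & Schwarz (1977) for periodic chains. Rates under conditions on the transition kernel are given by Fernández & Galves (2002) and Gallo, Lerasle & Takahashi (2013). Second, Kalikow, Katznelson & Weiss (1992) proved that every ergodic system of entropy zero has a generator whose next symbol is determined by a finite, random part of the past. Such a process is a deterministic variable length Markov chain with an infinite context tree. This is the earlier result closest to ours.

Chains with infinite context trees are an established statistical model, also called finitarily Markovian processes; cf. Csiszár & Talata (2006) and Morvai & Weiss (2007). To our knowledge their range has not been determined for positive entropy. We prove the following.

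1. Every stationary $\mathbb R^d$-valued process is a $\bar\rho$-limit of QVLMC's with almost surely finite contexts (Theorem 3.1).
2. If the process is ergodic, the underlying chain can be obtained from the quantized series by an invertible recoding that changes few symbols (Theorem 3.2).
3. Statement 1 fails for finite order, and indeed under any prescribed rate of decay for the tail of the context length (Theorem 4.1).

The main external tool is the weak Pinsker theorem of Austin (2018), which we apply repeatedly. The resulting decreasing sequences of factors have been studied by Benzoni under the name weak Pinsker filtrations. Writing information about a block in advance, at a hierarchy of scales, is in the spirit of Kalikow, Katznelson & Weiss (1992). Markers are a standard device, cf. Keane & Smorodinsky (1979). With positive entropy there is an additional difficulty: all the randomness has to be recorded, while the conditional laws must remain exactly functions of finite contexts. We achieve this by recording the missing randomness only after it has been used, through a queue.

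Section 2 defines the models, section 3 describes their range, section 4 treats the length of the contexts and section 5 concludes. The proofs are in the Appendix.

## 2 The QVLMC model with unbounded order

Let $\mathcal X=\{0,\dots,N-1\}$ with $N\ge2$. Words are written in the order of time, $x_s^t=x_s\cdots x_t$. For a stationary law $Q$ on $\mathcal X^{\mathbb Z}$, $Q(v)$ is the probability of seeing the word $v$ at a given place. Logarithms have base 2, $H$ is Shannon entropy and $h$ is the entropy rate.

### 2.1 Categorical variables

**Definition 2.1** Let $(X_t)$ be stationary with law $Q$. A word $v$ is a *memory word* if there is a probability vector $p(\cdot|v)$ such that
$$Q(uvx)=p(x|v)\,Q(uv)\quad\text{for all words }u\text{ and all }x\in\mathcal X. \tag{2.1}$$
The *context length* $\ell$ is the least $k\ge0$ for which $X_{-k}^{-1}$ is a memory word, and $X_{-\ell}^{-1}$ is the *context*. The process is a *variable length Markov chain* (VLMC) if $\ell<\infty$ almost surely. It has *finite order* if $\ell$ is bounded.

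By (2.1), a VLMC satisfies $\mathbb P[X_0=x|X_{-\infty}^{-1}]=p(x|X_{-\ell}^{-1})$ almost surely. The event $\{\ell\le k\}$ is determined by $X_{-k}^{-1}$, so the contexts are the terminal nodes of a finite or countable tree.

**Example 2.1** In a binary renewal process every word $10\cdots0$ is a memory word. The process is a VLMC, in general not of finite order.

### 2.2 $\mathbb R^d$-valued variables

A quantizer is a Borel map $q:\mathbb R^d\to\mathcal X$ whose cells $I_x=q^{-1}(x)$ have positive Lebesgue measure. Let $f_x$ be a probability density vanishing outside $I_x$.

**Definition 2.2** A process $(Y_t)$ is a *QVLMC* if there is a VLMC $(X_t)$ such that, given $(X_t)$, the $Y_t$ are independent with densities $f_{X_t}$. Its context length is that of $(X_t)=(q(Y_t))$.

This is Bühlmann's definition without the requirement of finite order.

### 2.3 Distance between processes

Put $\rho(y,y')=\min(1,\|y-y'\|)$. For stationary laws $P,Q$ on $(\mathbb R^d)^{\mathbb Z}$ let
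$$\bar\rho(P,Q)=\inf \mathbb E\,\rho(Y_0,Y_0'),$$
where the infimum is over jointly stationary $(Y_t,Y'_t)$ with marginal laws $P$ and $Q$. For $\mathcal X$-valued processes, $\bar d$ is defined likewise with $\mathbb P[X_0\ne X_0']$.

Let $\mathcal L_m$ be the set of functions $g$ on $(\mathbb R^d)^m$ with $|g(y)-g(y')|\le m^{-1}\sum_i\rho(y_i,y_i')$. It is immediate that
$$\sup_m\ \sup_{t_1,\dots,t_m}\ \sup_{g\in\mathcal L_m}\big|\mathbb E_Pg(Y_{t_1},\dots,Y_{t_m})-\mathbb E_Qg(Y_{t_1},\dots,Y_{t_m})\big|\le\bar\rho(P,Q). \tag{2.2}$$

The error due to quantization alone is
$$\Delta(P;q,f)=\mathbb E_P\int\rho(Y_0,y)f_{q(Y_0)}(y)\,dy .$$
It becomes arbitrarily small if we use a fine grid on a large cube and one further cell for the complement.

## 3 Range of QVLMC's

### 3.1 Approximation of entire paths

**Theorem 3.1** *Let $P$ be a stationary law on $(\mathbb R^d)^{\mathbb Z}$. For every quantizer $q$, all cell densities $f=(f_x)$ and every $\varepsilon>0$, there is a QVLMC $Q$ with these $q$ and $f$, possibly of unbounded order, such that*
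$$\bar\rho(P,Q)\le\Delta(P;q,f)+\varepsilon .$$
*If $P$ is ergodic, weakly mixing or mixing, then $Q$ can be chosen with the same property. In particular, every stationary $P$ is the $\bar\rho$-limit of a sequence of QVLMC's.*

Mixing is meant in the sense of ergodic theory. By (2.2), the convergence in Bühlmann's theorem now holds uniformly in $t_1,\dots,t_m$, and for the test functions $\mathcal L_m$ uniformly in $m$ as well. No cells are needed beyond those required to quantize a single observation.

In contrast to the weak topology, the approximants cannot be ergodic unless $P$ is. Indeed, for $g\in\mathcal L_m$ and ergodic $Q$, a stationary coupling shows that the limiting time average of $g$ under $P$ is within $\bar\rho(P,Q)$ of a constant in $L^1$. Hence the $\bar\rho$-closure of the ergodic QVLMC's is exactly the set of ergodic processes.

### 3.2 Exact representation by recoding

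Theorem 3.1 is derived from the following result.

**Theorem 3.2** *Let $X=(X_t)$ be a stationary ergodic $\mathcal X$-valued process and let $\varepsilon>0$. There are measurable maps $\Phi,\Psi$ of $\mathcal X^{\mathbb Z}$ into itself, commuting with the shift, such that $X'=\Phi(X)$ has the following properties:*

*(i) $X'$ is a VLMC, possibly of unbounded order;*

*(ii) $\mathbb P[X'_0\ne X_0]\le\varepsilon$;*

*(iii) $X=\Psi(X')$ almost surely.*

By (iii), the chain has the same entropy rate as $X$ and shares all its other isomorphism invariants. Krieger's generator theorem, stated as (F3) in the Appendix, gives the next statement at once. The case of a single periodic orbit is trivial.

**Corollary 3.1** *Every ergodic automorphism of a standard probability space with entropy less than $\log N$ is isomorphic to the shift of a VLMC on $N$ symbols.*

A VLMC of entropy zero has transition probabilities 0 and 1. In that case Corollary 3.1 reduces to the existence of finitarily deterministic generators, proved by Kalikow, Katznelson & Weiss (1992).

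## 4 Length of the contexts

One might hope to obtain Theorem 3.1 with, say, $\mathbb E\log(1+\ell)<\infty$. No condition of this kind can be imposed, whatever the quantizer.

**Theorem 4.1** *Let $a(t)>0$ with $a(t)\to0$. There is a stationary ergodic law $P$, with values in a finite subset of $\mathbb R^d$, such that every QVLMC $Q$ with $\bar\rho(P,Q)<1/16$ satisfies*
$$\limsup_{t\to\infty}\frac{Q[\ell>t]}{a(t)}=\infty .$$

In particular, no QVLMC of finite order comes closer than $1/16$ to this $P$.

## 5 Conclusions

For weak approximation, memory of variable length is a matter of parsimony, since full Markov chains have the same closure. For approximation of entire paths it changes the range of the model. Almost surely finite contexts reach every stationary process, and contexts with a prescribed tail do not.

These are representation results. The recoding depends on the law of the process and uses future as well as past values. We make no claim that the context algorithm, applied to the original data, finds the chains constructed here.

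## Appendix

We use the Shannon–McMillan theorem, Fano's inequality and the following facts about an ergodic automorphism of a standard probability space.

* **(F1)** For every $\zeta>0$ it is isomorphic to the direct product of a Bernoulli shift and an automorphism of entropy less than $\zeta$ (Austin, 2018).
* **(F2)** Bernoulli shifts of equal entropy are isomorphic (Ornstein, 1974).
* **(F3)** If the space is non-atomic and the entropy is less than $\log K$, there is a generator with $K$ values (Krieger, 1970).
* **(F4)** If the entropy is $h$, the map induced on a set $D$ of positive probability is ergodic with entropy $h/\mathbb P(D)$ (Abramov, 1959).
* **(F5)** If the space is non-atomic, then for every $L$ there is a set of positive probability whose return times all lie in $\{L,L+1\}$ (Alpern, 1981).

### Proof of Theorem 3.2

We work on the shift space $(\Omega,\mathcal F,\mathbb P)$ of $X$. All processes are finite-valued stationary functions of $X$, and $\sigma$-fields are taken modulo null sets. Write $h=h(X)$.

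If $\mathbb P$ has an atom, then $X$ is periodic. If $h=\log N$, then $X$ is i.i.d. uniform. In both cases take $X'=X$. Otherwise fix $c$ with $h<c<\log N$.

The construction uses an integer $r\ge2$ with $(1-1/r)\log N>c$. One more lower bound on $r$ appears in Step 3, and every sufficiently large $r$ is admissible. The word of $r$ zeros is called the *mark*. A word is *clean* if it ends in 1 and contains no mark. We construct processes $X^0=X,X^1,X^2,\dots$, each generating $\mathcal F$, and pass to the limit.

**Step 1. Splitting off independent noise.** Let $\mathcal Z\subset\mathcal F$ be shift-invariant and non-atomic, and let $\zeta>0$. We claim that $\mathcal Z=\sigma(C)\vee\mathcal Z'$, where

* $C$ is an i.i.d. process on a finite alphabet with positive rational probabilities;
* $\mathcal Z'$ is shift-invariant, non-atomic, independent of $C$, and has entropy less than $\zeta$.

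If $h(\mathcal Z)<\zeta$, take $C$ constant. Otherwise apply (F1) with $\zeta/2$. The Bernoulli factor has finite entropy $h_1>\zeta/2$. The entropies of rational probability vectors are dense in $[0,\infty)$. So by (F2) this factor is the product of a process $C$ as above, with entropy in $(h_1-\zeta/2,h_1)$, and a nontrivial Bernoulli shift. Joining the latter to the factor of small entropy gives $\mathcal Z'$.

**Step 2. The form of a stage.** Put $\mathcal Z_0=\mathcal F$. Stage $j\ge1$ consists of three objects.

*A splitting* $\mathcal Z_{j-1}=\sigma(C^j)\vee\mathcal Z_j$ as in Step 1. Then $B^j=(C^1,\dots,C^j)$ is i.i.d. on a finite alphabet $\mathcal B_j$ and independent of $\mathcal Z_j$. Moreover $\mathcal F=\sigma(B^j)\vee\mathcal Z_j$ and $H(B^j_0)\le h$.

*A scheme* $S_j$. It lists

* the law of $B^j_0$ and integers $L_j$, $F_j$;
* a finite set of *labels* $w$, which are binary strings of a common length, with numbers $n(w)\in\{L_j,L_j+1\}$;
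* for each label $w$ and each $b\in\mathcal B_j^{n(w)}$, a word $G_j(w,b)\in\mathcal X^{n(w)-F_j}$, called the *body*.

There are only countably many schemes. Fix once and for all prefix-free binary codes $\langle\cdot\rangle$ for integers and for schemes, including an empty scheme $S_0$. Every body $G_j(w,b)$ will begin with the *header* of $(j,w)$. This consists of the mark, a 1, and then the bits of $\langle j\rangle\langle S_{j-1}\rangle w$, each followed by a 1.

*A process* $W^j$ which generates $\mathcal Z_j$. Its values are labels or a blank, and the intervals $[t,t+n(W^j_t))$ with $W^j_t$ not blank partition $\mathbb Z$. We call these intervals *blocks of level $j$*.

On a block with label $w$, let $b$ be the restriction of $B^j$ to the block. There $X^j$ consists of $G_j(w,b)$ followed by a clean word of length $F_j$, the *footer*. The sites between header and footer form the *interior* of the block.

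The footers are defined as follows. Fix $w$ and give $b$ its i.i.d. law. For each value of the body, choose a binary Shannon code for the conditional law of $b$. The codeword $M_j(w,b)$ is the *message* of the block. These codes are prefix-free, and the mean length is at most $H(b\,|\,G_j(w,b))+1$.

Let $c_j=\lfloor cF_j\rfloor$. Putting a 1 in every $r$-th place and in the last place shows that there are at least $N^{F_j(1-1/r)-1}$ clean words of length $F_j$. For large $F_j$ we can therefore fix an injection from the binary strings of length at most $c_j$ into these words.

The messages pass through a first-in-first-out queue. At each block its message joins the queue. Then the first $c_j$ bits, or all bits if there are fewer, are removed and encoded in the footer.

Let $\mathbb P^\circ$ be $\mathbb P$ conditioned on a block starting at 0. By (F4), the successive message lengths $\mu_i$ are stationary and ergodic under $\mathbb P^\circ$. We shall ensure that
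$$\mathbb E^\circ\mu_0<c_j. \tag{A.1}$$
We use the argument of Loynes (1962). Start the queue empty $k$ blocks before block $i$. Just before block $i$, it holds the last
$$\max_{0\le k'\le k}\ \sum_{l=i-k'}^{i-1}(\mu_l-c_j)$$
bits of the concatenated messages. By (A.1) and the ergodic theorem, this number is almost surely constant for large $k$. Hence so is the footer of block $i$, and we use this eventual value in $X^j$.

**Step 3. Construction of stage $j$.** Suppose that the earlier stages are given and that $X^{j-1}$ generates $\mathcal F$. Let $\eta=\eta_j\in(0,1/10)$ be prescribed. We make the following choices in order.

*(a) Splitting.* Choose $\zeta>0$ with
$$9\zeta\le\eta,\qquad 9\zeta h\le\eta(c-h)/4,$$
and apply Step 1 to $\mathcal Z_{j-1}$. By (F3), some finite-valued process $Z$ generates $\mathcal Z_j$.

*(b) Tolerances.* Let $\Gamma(e)=-e\log e-(1-e)\log(1-e)+e\log|\mathcal B_j|$. Choose $\gamma\in(0,1/4)$ with $\Gamma(2\gamma)\le\eta(c-h)/4$. Since $X^{j-1}$ generates, there are $m$ and a function $\psi$ such that
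$$\mathbb P\big[\psi(X^{j-1}_{-m},\dots,X^{j-1}_m)\ne B^j_0\big]\le\gamma .$$
Put $\kappa=\min\{\eta,\gamma/(2m+1)\}$. For $j=1$ none of these choices involves $r$, and we require $r\ge4/\kappa$.

*(c) A local rule.* For $j=1$, choose a function $\varphi$ of finitely many coordinates of $(C^1,Z)$ which equals $X_0$ with probability at least $1-\kappa/4$.

For $j\ge2$, consider the block of $W^{j-1}$ containing 0. Choose $k$ so that, with probability at least $1-\kappa/4$, its footer is the one obtained by starting the queue empty $k$ blocks earlier. Put $R=(k+2)(L_{j-1}+1)$. Since $W^{j-1}$ is a function of $(C^j,Z)$, there is a function $\varphi$ of finitely many coordinates of $(C^j,Z)$, with values in the labels of $S_{j-1}$ and the blank, which equals $W^{j-1}_0$ with probability at least $1-\kappa/(4(2R+1))$.

*(d) Blocks and labels.* Now let $L=L_j$ be large. All $o(1)$ terms refer to $L\to\infty$ with the preceding choices fixed. By (F5), choose $D\in\mathcal Z_j$ with return times $L$ or $L+1$. Blocks start at the visits to $D$. By (F4) and (F3), the system induced by $\mathcal Z_j$ on $D$ has a generator $\xi$ with $\lceil2^{(L+1)\zeta}\rceil$ values.

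By the Shannon–McMillan theorem, some set of at most $2^{(2L+1)\zeta}$ words contains $Z_{-L}^{L}$ with probability $1-o(1)$. Call the subwords of these words *typical*. The label of a block records

* its length;
* the value of $\xi$ at its start;
* the word which $Z$ shows on the block if that word is typical, and a failure sign otherwise.

For large $L$ this information can be encoded in $\lceil4\zeta L\rceil$ bits. The resulting process $W^j$ generates $\mathcal Z_j$, because it determines the visits to $D$ and the values of $\xi$ there. The block containing 0 carries the failure sign with probability $o(1)$.

Put $F_j=\lfloor\eta L\rfloor$. For large $L$ the header length $a_j$ satisfies $8\zeta L\le a_j\le9\zeta L$. Also, the window of $\varphi$ around any interior site lies inside the block.

*(e) Bodies.* We define the interior of $G_j(w,b)$ for all $w$ and $b$. If $w$ carries the failure sign, fill the interior with 1's. Otherwise evaluate $\varphi$ at every interior site, reading $Z$ from $w$ and $C^j$ from $b$.

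For $j=1$, write these values, except that every $r$-th interior site and the last one receive a 1.

For $j\ge2$, a site $t$ at which $\varphi$ returns a label $w'$ proposes the interval $[t,t+n(w'))$. Keep the proposals which lie in the interior and meet no other proposal. On a kept interval write $G_{j-1}(w',b')$, where $b'$ is the $B^{j-1}$-component of $b$ on that interval. Follow it by the footer which the queue of level $j-1$ produces when run on the kept intervals. For this footer the queue is started empty $k$ kept intervals earlier, or at the first kept interval of the block if there are fewer. All remaining interior sites are *fillers* and receive a 1.

This defines $X^j$ outside the footers of level $j$. We claim that for large $L$,
$$\mathbb P\big[0\text{ is interior to a block of level }j,\ X^j_0\ne X^{j-1}_0\big]\le\kappa. \tag{A.2}$$
For $j=1$ the probability is at most $\kappa/4+1/r+o(1)$.

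For $j\ge2$, suppose that $[-R,R]$ lies in the interior of a block without failure sign, and that $\varphi$ agrees with $W^{j-1}$ throughout $[-R,R]$. Consider the block of $W^{j-1}$ containing 0 and its $k$ predecessors. Every proposal meeting them starts in $[-R,R]$, so they are kept and are consecutive. Hence $X^j_0=X^{j-1}_0$, unless starting the queue only $k$ blocks earlier changes the footer. The probability in (A.2) is thus at most $\kappa/2+o(1)$.

**Step 4. The queue is stable and $X^j$ generates.** Under $\mathbb P^\circ$ and given the label $w$, the word $b$ has its i.i.d. law, because $W^j$ is independent of $B^j$.

Apply $\psi$ to the body at every site whose $m$-neighbourhood lies in the interior. The probability that 0 is such a site and that the result differs from $B^j_0$ is at most $\gamma+(2m+1)\kappa\le2\gamma$, by (A.2). So the expected number of errors per block is at most $2\gamma(L+1)$.

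A block has at most $a_j+F_j+2m$ other sites, each contributing entropy at most $h$. Fano's inequality and the concavity of $\Gamma$ give
$$\begin{aligned}
\mathbb E^\circ\mu_0&\le1+(a_j+F_j+2m)h+(L+1)\Gamma(2\gamma)\\
&\le L\big\{\eta h+\eta(c-h)/2+o(1)\big\}.
\end{aligned}$$
Since $c_j=L(\eta c+o(1))$, (A.1) holds for large $L$. Fix such an $L$. Now $X^j$ is completely defined, and
$$\mathbb P[0\text{ is not interior to a block of level }j]\le2\eta_j,\qquad \mathbb P[X^j_0\ne X^{j-1}_0]\le3\eta_j. \tag{A.3}$$

We call the kept intervals the blocks of level $j-1$ of $X^j$. Their own kept intervals are the blocks of level $j-2$, and so on. By induction, $X^j$ is a concatenation of headers and clean words. Each header is a mark followed by a clean word beginning with 1. Therefore:

> **(M)** Marks occur in $X^j$ exactly at the starts of blocks. The symbols after a mark identify the level $i$ of the block, the scheme $S_{i-1}$ and the label.

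In particular $X^j$ determines $W^j$, and hence $\mathcal Z_j$.

Footers of level $j$ carrying fewer than $c_j$ bits have positive probability. Otherwise the queue length would change by $\mu_i-c_j$ at every block and tend to $-\infty$. By ergodicity such footers occur arbitrarily far in the past and in the future, and each leaves the queue empty.

After such a footer, the contents of the following footers concatenate to the messages of the following blocks. The labels and bodies are visible, so the prefix-free codes are known and the messages can be decoded one after another. Thus $X^j$ also determines $B^j$, and so it generates $\mathcal F$. This completes the induction.

**Step 5. Memory words which persist at all later stages.** Call a word $v$ *open of level $j$* if it begins with the header of some $(j,w)$ and $|v|<n(w)-F_j$. With $b$ i.i.d., define
$$p(x|v)=\mathbb P\big[G_j(w,b)\text{ begins with }vx\ \big|\ G_j(w,b)\text{ begins with }v\big].$$
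If the condition has probability zero, let $p(\cdot|v)$ be uniform. This vector depends only on $v$ and $S_j$. We claim that the law of $X^J$ satisfies (2.1) for $v$, with this vector, for every $J\ge j$.

First, the positions and labels of the blocks of level $i$ of $X^J$ are $\mathcal Z_i$-measurable. This is true for $i=J$. By (e), those of level $i-1$ are functions of those of level $i$ and of $C^i$, so it follows for all $i$ by downward induction.

Let $A\in\mathcal Z_j$ be the event that a block of level $j$ of $X^J$ with label $w$ starts at 0. Put
$$\mathcal G=\mathcal Z_j\vee\sigma(B^j_t:t<0).$$
On $A$, every $X^J_t$ with $t<0$ is $\mathcal G$-measurable. To see this we distinguish three cases; which one applies is $\mathcal Z_j$-measurable.

* The site $t$ lies in the body of a block of level $j$. This block ends before 0, and its body is a function of its label and of $B^j$ on it.
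* The site $t$ lies in the header, or is a filler, of a block of level $i>j$. Then its symbol is $\mathcal Z_j$-measurable.
* The site $t$ lies in the footer of a block of level $i\ge j$. The footer is the final part of its block and does not contain 0, so the block ends before 0. The footer is a function of the labels and of $B^i$ on this block and on earlier blocks of level $i$. Here $B^i=(B^j,C^{j+1},\dots,C^i)$, and $C^{j+1},\dots,C^i$ are $\mathcal Z_j$-measurable.

The word $b=(B^j_0,\dots,B^j_{n(w)-1})$ is independent of $\mathcal G$. By (M), $X^J$ shows $v$ from time 0 if and only if $A$ occurs and $G_j(w,b)$ begins with $v$. The same holds for $vx$, which still fits into the body. Hence, with $Q_J$ the law of $X^J$,
$$Q_J(uvx)=\mathbb P\big[A,\ X^J\text{ shows }u\text{ just before }0\big]\cdot\mathbb P\big[G_j(w,b)\text{ begins with }vx\big].$$
The same formula holds without $x$, and the claim follows.

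**Step 6. Passage to the limit.** Take $\eta_1<\min(\varepsilon/6,1/10)$. After stage $j$, choose $R_j\ge L_j+1$ so that some function of $X^j$ on $[-R_j,R_j]$ equals $X_0$ with probability at least $1-2^{-j}$. Then choose
$$\eta_{j+1}\le\min\Big\{\frac{\eta_j}2,\ \frac{2^{-j}}{6(2R_j+1)}\Big\}.$$
By (A.3) and the Borel–Cantelli lemma, $X^j_t$ is almost surely eventually constant in $j$. Call the limit $X'_t$. We have $\mathbb P[X'_0\ne X^j_0]\le6\eta_{j+1}$, and $j=0$ gives (ii). Moreover,
$$\mathbb P\big[X'=X^j\text{ on }[-R_j,R_j]\big]\ge1-2^{-j}. \tag{A.4}$$
So for every $j$ some function of $X'$ equals $X_0$ with probability at least $1-2^{1-j}$. This gives (iii).

The identities of Step 5 involve only probabilities of finite words, so they pass to $X'$. Thus every open word is a memory word of $X'$.

If 0 is interior to a block of level $j$ of $X^j$, then the past of $X^j$ before 0 ends in an open word of level $j$, of length at most $R_j$. By (A.3) and (A.4), the past of $X'$ ends in such a word with probability at least $1-2\eta_j-2^{-j}$. Letting $j\to\infty$ proves (i). $\square$

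### Proof of Theorem 3.1

A mixture of VLMC's need not be a VLMC. For the non-ergodic case we therefore need memory words common to all components. This is why the schemes were written into the headers.

**Step 1. Common memory words.** Let $\mathcal K_r$ be the set of all laws on $\mathcal X^{\mathbb Z}$ produced by Steps 1–6 above with mark length $r$, from any source and with any admissible choices. Let $\mathcal V_r$ be the set of words $v$ for which a single vector $p(\cdot|v)$ satisfies (2.1) for all laws in $\mathcal K_r$. Fix these vectors. We claim that under each $Q\in\mathcal K_r$ the past almost surely ends in a word of $\mathcal V_r$.

Let $S_1,S_2,\dots$ be the schemes of $Q$. Let $s_j$ be the initial part of its headers of level $j+1$, up to the end of $\langle S_j\rangle$. By (A.4), $Q(s_j)>0$. Since $Q$ is ergodic, $s_j$ almost surely occurs in the past.

Suppose that $\tilde Q\in\mathcal K_r$ also gives $s_j$ positive probability. Then so does one of its finite stages, and by (M) its $j$-th scheme is $S_j$. Now take a word that contains $s_j$ and ends in an open word of level $j$ for $S_j$. For every such $\tilde Q$ it satisfies (2.1), with the same vector. For all other $\tilde Q\in\mathcal K_r$ both sides of (2.1) vanish. So the word belongs to $\mathcal V_r$, and Step 6 above proves the claim.

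Let $\mathcal C_r$ be the set of stationary laws which satisfy (2.1), with the fixed vectors, for all $v\in\mathcal V_r$, and under which the past almost surely ends in a word of $\mathcal V_r$. This set is Borel, is closed under mixtures, consists of VLMC's and contains $\mathcal K_r$.

**Step 2. Stationary laws on $\mathcal X^{\mathbb Z}$.** Let $A_r$ be the set of stationary laws $\nu$ that have a stationary coupling with a member of $\mathcal C_r$ whose disagreement probability is less than $\varepsilon/2$.

Every ergodic $\nu$ belongs to $A_r$ for all large $r$. If $\nu$ is non-atomic with entropy below $\log N$, this is what the preceding proof shows. The remaining ergodic laws are $\bar d$-limits of such laws: add a little independent noise to a periodic process, or slightly bias the uniform i.i.d. process.

The couplings in question form a Borel set. Hence $A_r$ is analytic, and a coupling $\lambda_\nu$ can be selected for $\nu\in A_r$ in a universally measurable way. This is the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1).

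Now let $X$ be stationary, with ergodic decomposition $\int\nu\,\pi(d\nu)$. Choose $r$ so that $\mathcal C_r\neq\emptyset$ and $\pi(A_r)\ge1-\varepsilon/2$. For $\nu\notin A_r$, let $\lambda_\nu$ be the product of $\nu$ with a fixed member of $\mathcal C_r$. Then $\int\lambda_\nu\,\pi(d\nu)$ is a stationary coupling of $X$ with a VLMC $X'$, and $\mathbb P[X_0\ne X'_0]\le\varepsilon$.

**Step 3. Return to $\mathbb R^d$.** Let $Y\sim P$ and $X_t=q(Y_t)$. If $P$ is ergodic, take $X'$ from Theorem 3.2. Otherwise take it from Step 2, conditionally independent of $Y$ given $X$.

Using an independent i.i.d. uniform sequence, draw $Y'_t$ from $f_{X'_t}$. Then $Y'$ is a QVLMC, $(Y,Y')$ is stationary, and
$$\mathbb E\rho(Y_0,Y_0')\le\mathbb P[X_0\ne X_0']+\Delta(P;q,f).$$
In the ergodic case, $Y'$ is a factor of the product of $Y$ with an i.i.d. sequence. Such products and their factors inherit ergodicity, weak mixing and mixing from $Y$. $\square$

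### Proof of Theorem 4.1

We use nested balanced words, as in the constructions of strictly ergodic systems by Grillenberger (1973).

**Step 1. The process.** Put $\alpha_j=2^{-j-1}$. We construct sets $\mathcal U_j$ of $K_j$ words of length $L_j$, with $K_j^{\alpha_j}\ge8$. Start with the $K_1=2^{12}$ single letters $0,\dots,K_1-1$.

Given $\mathcal U_j$, let $n$ be a multiple of $K_j$. At least $K_j^n(n+1)^{-K_j}$ elements of $\mathcal U_j^n$ are *balanced*, meaning that they use every member of $\mathcal U_j$ equally often. At most $2^nK_j^{(1-\alpha_j)n}$ elements agree with a given one in $\alpha_jn$ or more places. Greedy selection thus yields at least $4^n(n+1)^{-K_j}$ balanced elements $U$, any two of which agree in fewer than $\alpha_jn$ places.

Choose $n=n_j\ge j$ so large that this number is at least $2^n$, that $2^{n\alpha_{j+1}}\ge8$, and that
$$a(t_j)\le\frac1{jL_j},\qquad t_j=\lfloor\sqrt{n_j}\rfloor. \tag{A.5}$$
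Let $\mathcal U_{j+1}$ consist of the doubled words $UU$, so that $L_{j+1}=2n_jL_j$. By induction, two distinct words $U$ differ in at least a fraction $\prod_i(1-\alpha_i)\ge1/2$ of their letters.

Repeat a word of $\mathcal U_J$ periodically and shift it uniformly. Take a weak limit point as $J\to\infty$, jointly with the phases modulo every $L_j$. This gives a stationary process $X$. Conditionally on a word of level $j$ starting at time 1, that word is uniform on $\mathcal U_j$, by balance.

Every path of $X$ is a concatenation of words of $\mathcal U_{j+1}$, for each $j$. By balance, the frequency of a word $v$ in any path is within $|v|/L_j$ of a constant. Hence $X$ is ergodic. Let $P$ be the law of $Y_t=(2X_t,0,\dots,0)$.

**Step 2. Short contexts force fast convergence of entropy.** Let $Y'$ be a QVLMC with quantizer $q$, coupled stationarily with $Y$ so that $\mathbb E\rho(Y_0,Y_0')<1/16$. Extend the coupling stationarily to include the phases.

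Let $\hat X_t$ be the letter whose point in $\mathbb R^d$ is nearest to $Y'_t$. These points are at distance at least 2 from each other, so $\mathbb P[\hat X_0\ne X_0]<1/16$.

Put $V_t=(q(Y'_t),\hat X_t)$, which takes at most $N'=2^{12}N$ values. Write $h_t=H(V_0|V_{-t}^{-1})$ and $h_\infty=h(V)$. On the event $\{\ell\le t\}$, which is determined by $V_{-t}^{-1}$, the conditional laws of $V_0$ given $V_{-t}^{-1}$ and given $V_{-\infty}^{-1}$ coincide. Therefore
$$h_t-h_\infty\le Q[\ell>t]\,\log N'. \tag{A.6}$$

**Step 3. Repetition forces slow convergence.** Fix $j$ and write $n=n_j$, $t=t_j$, $L=L_{j+1}$. Let $H^*$ and $I^*$ denote entropy and mutual information conditional on the phase for which a word $UU$ of level $j+1$ starts at time 1. Let $V'$ and $V''$ be the two halves of $V_1^L$.

By stationarity, the conditional expected number of $s\in[1,L]$ with $\hat X_s\ne X_s$ is less than $L/16$. Nearest-word decoding of $U$ from one half fails only if that half contains at least $L/8$ errors. The two failure probabilities therefore sum to at most $1/2$. By Fano's inequality,
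$$I^*(V';V'')\ge H^*(U)-H^*(U|V')-H^*(U|V'')\ge\tfrac12\log K_{j+1}-2\ge\tfrac n2-2 .$$

On the other hand, the chain rule gives
$$H^*(V')+H^*(V'')\le2t\log N'+\sum_{s=1}^LH^*(V_s|V_{s-t}^{s-1})\le2t\log N'+Lh_t .$$
For the last inequality, note that the sum is $L$ times the entropy of $V_0$ given $V_{-t}^{-1}$ and the phase. Cutting a long stretch of $V$ at the word boundaries gives
$$H(V_1^{kL})\le\log L+kH^*(V_1^L)+2L\log N'.$$
Letting $k\to\infty$ yields $H^*(V_1^L)\ge Lh_\infty$. Combining these bounds,
$$2n_jL_j\,(h_{t_j}-h_\infty)\ge n_j/2-2-2\sqrt{n_j}\,\log N' .$$
Hence $h_{t_j}-h_\infty\ge1/(5L_j)$ for large $j$. By (A.5) and (A.6),
$$\frac{Q[\ell>t_j]}{a(t_j)}\ge\frac{j}{5\log N'}\to\infty. \qquad\square$$

## References

Abramov, L. M. (1959). The entropy of a derived automorphism. *Dokl. Akad. Nauk SSSR* 128, 647–650.

Alpern, S. (1981). Return times and conjugates of an antiperiodic transformation. *Ergodic Theory Dynam. Systems* 1, 135–143.

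Austin, T. (2018). Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* 128, 1–119.

Benzoni, S. Introduction to weak Pinsker filtrations. Preprint.

Bühlmann, P. (1999). Dynamic adaptive partitioning for nonlinear time series. *Biometrika* 86, 555–571. Report version: Research Report 84, Seminar für Statistik, ETH Zürich, 1998.

Bühlmann, P. & Wyner, A. J. (1999). Variable length Markov chains. *Ann. Statist.* 27, 480–513.

Csiszár, I. & Talata, Zs. (2006). Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inform. Theory* 52, 1007–1016.

Fernández, R. & Galves, A. (2002). Markov approximations of chains of infinite order. *Bull. Braz. Math. Soc.* 33, 295–306.

Gallo, S., Lerasle, M. & Takahashi, D. Y. (2013). Markov approximation of chains of infinite order in the $\bar d$-metric. *Markov Process. Related Fields* 19, 51–82.

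Gray, R. M., Neuhoff, D. L. & Shields, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* 3, 315–328.

Grillenberger, C. (1973). Constructions of strictly ergodic systems I. *Z. Wahrsch. verw. Gebiete* 25, 323–334.

Kalikow, S., Katznelson, Y. & Weiss, B. (1992). Finitarily deterministic generators for zero entropy systems. *Israel J. Math.* 79, 33–45.

Keane, M. & Smorodinsky, M. (1979). Bernoulli schemes of the same entropy are finitarily isomorphic. *Ann. of Math.* 109, 397–406.

Kechris, A. S. (1995). *Classical Descriptive Set Theory.* Springer.

Krieger, W. (1970). On entropy and generators of measure-preserving transformations. *Trans. Amer. Math. Soc.* 149, 453–464.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 497–520.

Morvai, G. & Weiss, B. (2007). On estimating the memory for finitarily Markovian processes. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 15–30.

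Ornstein, D. S. (1974). *Ergodic Theory, Randomness, and Dynamical Systems.* Yale University Press.

Rissanen, J. (1983). A universal data compression system. *IEEE Trans. Inform. Theory* 29, 656–664.

Rudolph, D. J. & Schwarz, G. (1977). The limits in $\bar d$ of multi-step Markov chains. *Israel J. Math.* 28, 103–109.

Shields, P. C. (1996). *The Ergodic Theory of Discrete Sample Paths.* American Mathematical Society.
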